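# Variance Reduction without Smoothness: Optimal Query Complexity for Convex Stochastic Composition Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction is the main tool for accelerating stochastic composition optimization, and its analysis relies on smoothness. We study convex composition problems whose outer functions, inner functions and regularizer may all be nonsmooth, and whose inner distribution depends on the outer sample. Existing subgradient methods use $O(\varepsilon^{-4})$ queries for this problem. We give a polynomial-time first-order method that uses $\tilde O(\varepsilon^{-2}\min\{N,\varepsilon^{-2}\})$ queries in dimension $N$, and we prove a matching lower bound. The result follows from a general theorem on convex stochastic optimization with inexact subgradients: simultaneously for all $\delta$, only $\tilde O(\varepsilon^{-2}\min\{1,N\delta^2\})$ subgradients need to be more accurate than $\delta$. This is optimal at every scale, so one method is near-optimal for every polynomial cost of accuracy. The key step turns a disagreement between two inexact subgradients into a certificate of curvature. We also settle the strongly convex case, and show that the dimension-free complexity is $\tilde\Theta(\varepsilon^{-4})$ at every fixed nesting depth of at least two.

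## 1 Introduction

Objectives with an expectation inside a nonlinear function arise in risk management, reinforcement learning and statistical learning [1, 2, 5]. We consider the composition problem

$$
\min_{x\in X}\ H(x)=\underbrace{\mathbb E_i F_i\big(\mathbb E_{j|i}\,G_{ij}(x)\big)}_{f(x)}+h(x),\tag{1}
$$

where $X\subset\mathbb R^N$, the inner functions are $G_{ij}:\mathbb R^N\to\mathbb R^M$, the outer functions are $F_i:\mathbb R^M\to\mathbb R$, and $h$ is a convex regularizer. The index sets are arbitrary. If neither $G_{ij}$ nor the law of $j$ depends on $i$, then (1) is the problem of [1, 2]. The general form is called conditional stochastic optimization [6]. It is the natural model when $i$ is a state or a market scenario and $j$ is a simulated continuation of it.

The difficulty is that each outer sample has its own inner expectation. A stochastic subgradient method takes $\varepsilon^{-2}$ steps, and each step needs $\varepsilon^{-2}$ inner samples to bring its bias down to $\varepsilon$. The basic question is whether these two costs must multiply.

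**Table 1.** Cost of an $\varepsilon$-optimal solution of the convex problem (1). The notation $\tilde O$ hides logarithms.

| Method | Nonsmooth $F_i$ | Polynomial time | Cost |
|---|---|---|---|
| Sample average approximation [6] | yes | yes | $\tilde O(N\varepsilon^{-4})$ samples |
| Biased SGD [7] | yes | yes | $O(\varepsilon^{-4})$ queries |
| Multilevel gradients [8] | no | yes | $\tilde O(\varepsilon^{-2})$ queries |
| Primal-dual, $n_1$ outer functions [9] | yes | yes | $O(n_1\varepsilon^{-2})$ queries |
| Multilevel values [10] | yes | not known | $\tilde O(\varepsilon^{-2})$ samples for fixed $N$ |
| **This paper, upper bound** | yes | yes | $\tilde O(\varepsilon^{-2}\min\{N,\varepsilon^{-2}\})$ queries |
| **This paper, lower bound** | yes | any running time | $\Omega(\varepsilon^{-2}\min\{N,\varepsilon^{-2}\})$ samples |

Wang, Fang and Liu [2] introduced stochastic compositional gradient descent. Huo, Gu, Liu and Huang [1] combined variance reduction with a nonsmooth regularizer, keeping both layers smooth. Later work allowed a nonsmooth outer function of a single inner expectation [3]. It also reached $O(\varepsilon^{-2})$ for convex layers that are sampled independently [4]. These methods track one inner mean that is shared by all outer samples. Treating each of $n_1$ conditional means separately costs a factor $n_1$ [9].

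Multilevel Monte Carlo [14, 15] removes this factor when $F_i$ is smooth [8]. It requires gradients computed at consecutive accuracies to be close, which fails at a kink. For nested risk estimation, assumptions on the density near the kink can replace smoothness [16, 17]. Oracle costs that grow with accuracy are also studied in [24].

Without smoothness, Şen, Hu and Kuhn [10] estimate the *values* of $f$ uniformly, at any fixed depth. Their estimator is nonconvex even when $f$ is convex, and their optimization guarantee requires its global minimizer. One could instead pass noisy values to a derivative-free method, whose cost scales as $N^{7.5}\varepsilon^{-2}$ [11], or as $N^3\varepsilon^{-2}$ in the unconstrained setting of [12]. A general method of that kind cannot beat $N^2\varepsilon^{-2}$ for small $\varepsilon$ [13].

In this paper we determine the query complexity of the convex problem (1) up to logarithms, without any smoothness or density assumption.

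1. For general convex stochastic optimization with inexact subgradients, we find how many calls are needed at each accuracy. One polynomial-time method meets all these bounds at once (Theorems 1 and 2).
2. For (1) with a $\mu$-strongly convex regularizer, $\mu\ge0$, the query complexity is $\tilde\Theta(\varepsilon^{-2}\min\{N,\varepsilon^{-2},(\mu\varepsilon)^{-1}\})$ (Theorem 3).
3. In the dimension-free regime, further levels of nesting cost only logarithmic factors (Theorem 4).

The method builds on multilevel Monte Carlo and continuous exponential weights [18]. The idea that curvature can pay for estimation error comes from bandit convex optimization [19]. The lower bounds use the classical coordinatewise testing argument, as in [25] and, for compositions, [9]. The new ingredient is the stopping rule and the hinged estimator of Section 3.

## 2 Preliminary

Throughout, $X$ is a convex body in the Euclidean unit ball, $x^*$ minimizes $H$, and $0<\varepsilon\le1/64$. We write $[a]_+=\max\{a,0\}$ and $\|v\|_S=(v^TSv)^{1/2}$. A random point $\hat x\in X$ is *$\varepsilon$-optimal* if $\mathbb EH(\hat x)-H(x^*)\le\varepsilon$. Costs are counted in expectation, and all selections are assumed measurable.

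### 2.1 Inexact Subgradient Oracles

Let $H=\mathbb E_i\phi_i$, where each $\phi_i$ is convex and $2$-Lipschitz on $X$. An algorithm may draw independent indices $i$, and it learns about $\phi_i$ only through oracle calls.

A call $(i,x,\delta)$ of *accuracy* $\delta$ returns a random vector $g$ with $\|g\|\le2$ such that

$$
\mathbb E\big[\langle g,y-x\rangle-\phi_i(y)+\phi_i(x)-\delta\big]_+\le\beta\qquad\text{for each fixed }y\in X.\tag{2}
$$

We call $\beta$ the *tolerance*. An ordinary $\delta$-subgradient satisfies (2) with $\beta=0$. Allowing $\beta>0$ lets us implement the oracle for (1) with a number of inner samples that does not depend on $N$ or $M$.

### 2.2 Multilevel Monte Carlo

Let $g_0,\dots,g_L$ be answers for the same $(i,x)$ at geometrically decreasing values of $\delta$. Multilevel methods use the identity

$$g_L=g_0+\sum_{l=1}^L(g_l-g_{l-1})$$

and sample the expensive differences rarely. This helps only if those differences are small.

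Take $F_i=|\cdot|$ and $G_{ij}(x)=x-\sigma_j$, with fair random signs $\sigma_j$. At $x=0$, the subgradients from $m$ and $4m$ inner samples have opposite signs with probability bounded away from zero as $m\to\infty$. The differences therefore do not decay.

### 2.3 Exponential Weights

Continuous exponential weights maintains a density $p_t$ on $X$ and updates it by $p_{t+1}\propto p_te^{-\eta\ell_t}$. Convex losses $\ell_t$ preserve log-concavity, so the moments of $p_t$ can be estimated in polynomial time.

Let $p$ have mean $\bar y$ and covariance $\Sigma$, and put $\rho=\varepsilon/2048$. We call a pair $(x,S)$ *admissible for $p$* if

$$
x\in X,\qquad \|x-\bar y\|_{\Sigma^{-1}}\le\rho,\qquad \tfrac14\Sigma\preceq S\preceq\Sigma .
$$

The exact moments $(\bar y,\Sigma)$ are always admissible.

## 3 Hinged Multilevel Exponential Weights

We measure the difference of consecutive subgradients in the covariance norm of the current density. While the difference is small, the usual multilevel correction has small variance.

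When the difference is large, the two subgradients define two approximate affine minorants of $\phi_i$ that separate over the bulk of the density. Their maximum is again an approximate minorant. Its mean under the density is large enough to pay for the whole remaining bias, so we stop refining that sample.

**Levels.** Let $L\ge0$ be the least integer with $2^L\varepsilon/8\ge N^{-1/2}$. For $0\le l\le L$, put

$$
\delta_l=2^{L-l}\frac{\varepsilon}{8},\qquad s_l=\frac{2^{1-l}}{\sqrt N},\qquad \pi_l=\frac{4^{-l}}{\sum_{k=0}^L4^{-k}}.
$$

Then $L\le\log_2(16/\varepsilon)$, $\delta_0\le2$ and $\pi_l\ge\frac344^{-l}$. If $L\ge1$, the minimality of $L$ gives

$$
2^L\varepsilon\sqrt N<16,\qquad \delta_l\le s_l\quad(1\le l\le L).\tag{3}
$$

**Corrections.** Given $(x,S)$ and $i$, let $g_l$ be the answer to the call $(i,x,\delta_l)$. Define $\Delta_l=g_l-g_{l-1}$ and

$$\tau=\min\{1\le l\le L:\ \|\Delta_l\|_S>32\delta_l\},$$

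with $\tau=\infty$ if there is no such $l$. Set $D_0(y)=\langle g_0,y-x\rangle$, and for $l\ge1$ set

$$
D_l(y)=\begin{cases}
\langle\Delta_l,y-x\rangle, & l<\tau,\\[4pt]
\dfrac{32\delta_l}{\|\Delta_l\|_S}\,\big[\langle\Delta_l,y-x\rangle\big]_+-2\delta_l, & l=\tau,\\[8pt]
0, & l>\tau.
\end{cases}\tag{4}
$$

Each $D_l$ is convex and can be computed from $g_0,\dots,g_l$.

> **Algorithm 1 (HMEW).** *Input:* learning rate $\eta$ and number of iterations $T$.
>
> 1. Set $p_1(y)\propto e^{-N\|y\|^2/2}$ on $X$.
> 2. For $t=1,\dots,T$:
>    - Choose a pair $(x_t,S_t)$ admissible for $p_t$.
>    - Draw a fresh index $i$ and, independently, a level $l\sim\pi$.
>    - Call the oracle at $(i,x_t,\delta_0),\dots,(i,x_t,\delta_l)$.
>    - Form $D_l$ with $(x,S)=(x_t,S_t)$, and put $\ell_t=D_l/\pi_l$.
>    - Set $p_{t+1}\propto p_te^{-\eta\ell_t}$.
> 3. Return $\hat x=\frac1T\sum_{t=1}^Tx_t$.

Each $\ell_t$ is an explicit affine or hinge function. Computing moments of $p_t$ therefore requires no oracle calls.

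## 4 Convergence Analysis

We first analyze HMEW in the oracle model of Section 2.1, and then return to composition problems. All proofs are in the appendix. For problem (1) we use the following assumptions.

**Assumption 1 (Convex layers).** There is a convex cone $\Lambda\subset\mathbb R^M$ such that each $F_i$ is convex with all its subgradients in $\Lambda$, and $\langle\lambda,G_{ij}(\cdot)\rangle$ is convex for all $\lambda\in\Lambda$.

The choice $\Lambda=\mathbb R^M$ covers convex $F_i$ with affine $G_{ij}$. The choice $\Lambda=\mathbb R^M_+$ covers nondecreasing convex $F_i$ with coordinatewise convex $G_{ij}$.

**Assumption 2 (Lipschitz and bounded).** Each $F_i$ and each $G_{ij}$ is $1$-Lipschitz, and $\|G_{ij}(x)\|\le2$ on $X$.

**Assumption 3 (Regularizer).** The function $h$ is known and $\mu$-strongly convex on $X$, where $0\le\mu\le1$. A subgradient of norm at most $1$ is available at each point of $X$.

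Following the sampling oracle of [1], a *query* returns one of three objects: the value $G_{ij}(x)$, a subgradient of $\langle\lambda,G_{ij}(\cdot)\rangle$ at $x$, or a subgradient of $F_i$ at a given point.

### 4.1 General Problem with Inexact Subgradients

The analysis rests on two properties of (4). The first is that the corrections add up, in expectation, to an approximate minorant at the finest accuracy. This holds even when refinement stops early.

**Lemma 1.** *For all $x,y\in X$ and $S\succeq0$,*

$$
\mathbb E\sum_{l=0}^LD_l(y)\le H(y)-H(x)+\delta_L+(L+1)\beta .
$$

The second is that each correction has almost nonnegative mean under the current density, and fluctuates only on the scale $s_l$. This holds for every realization of the oracle answers.

**Lemma 2.** *Let $p\propto e^{-N\|y\|^2/2-\Psi(y)}$ on $X$ with $\Psi$ convex, and let $(x,S)$ be admissible for $p$. Let $w>0$, and suppose that $l=0$ or $ws_l\le1/128$. Then*

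$$
\ln\mathbb E_{Y\sim p}\,e^{-wD_l(Y)}\le64\rho\,ws_l+2^{18}w^2s_l^2 .
$$

**Theorem 1.** *Suppose the oracle has tolerance $\beta\le\varepsilon/(8(L+1))$. Run HMEW with*

$$
\eta=\frac{2^{-23}\varepsilon N}{L+1},\qquad T=\left\lceil\frac{4N\ln(64/\varepsilon)}{\eta\varepsilon}\right\rceil=O\big(\varepsilon^{-2}\log^2(1/\varepsilon)\big).
$$

*Then $\hat x$ is $\varepsilon$-optimal. The expected number of calls of accuracy $\delta_l$ is at most $T4^{-l}$. Consequently, for every $\delta>0$, the expected number of calls with accuracy parameter below $\delta$ is*

$$
O\big(\varepsilon^{-2}\min\{1,N\delta^2\}\log^2(1/\varepsilon)\big).
$$

In particular, only $\tilde O(N)$ subgradients are computed to accuracy of order $\varepsilon$. The stochastic subgradient method computes $\varepsilon^{-2}$ of them.

**Proposition 1.** *Suppose $X$ is given by a membership oracle and contains a known ball of radius $r_0$. Apart from the oracle calls, HMEW can be implemented with a number of operations polynomial in $N$, $1/\varepsilon$ and $1/r_0$. The implementation returns a $2\varepsilon$-optimal point and obeys the call bounds of Theorem 1.*

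The next theorem shows that these call bounds are tight at every scale.

**Theorem 2.** *Let $X$ be the unit ball and $32\varepsilon\le\delta\le1$. Suppose a randomized algorithm returns an $\varepsilon$-optimal point for every instance of Section 2.1 with $\beta=0$. Then on some instance its expected number of calls with accuracy parameter below $\delta$ is at least*

$$2^{-12}\varepsilon^{-2}\min\{1,N\delta^2\}.$$

**Corollary 1.** *Suppose a call of accuracy $\delta$ costs $c(\delta)$, where $c$ is nonincreasing and $c(\delta)\le A\,c(2\delta)$ for a constant $A$. With $\beta=0$, the optimal worst-case cost of an $\varepsilon$-optimal point is*

$$
\tilde\Theta\Big(\varepsilon^{-2}\sup_{\varepsilon\le\delta\le1}c(\delta)\min\{1,N\delta^2\}\Big).
$$

*HMEW attains this cost without knowing $c$. For $c(\delta)=\delta^{-\gamma}$ and $n=\min\{N,\varepsilon^{-2}\}$, the cost is $\tilde\Theta(n^{\gamma/2}\varepsilon^{-2})$ if $0\le\gamma\le2$, and $\tilde\Theta(n\varepsilon^{-\gamma})$ if $\gamma\ge2$.*

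For comparison, the stochastic subgradient method pays $\varepsilon^{-2-\gamma}$.

### 4.2 Convex and Strongly Convex Composition Problems

For problem (1), put $G_i=\mathbb E_{j|i}G_{ij}$ and $\phi_i=F_i\circ G_i+h$.

**Lemma 3.** *Under Assumptions 1–3, each $\phi_i$ is convex and $2$-Lipschitz on $X$. For $0<\delta\le2$ and $0<\beta\le1$, a call satisfying (2) can be implemented with $O(\delta^{-2}\ln(8/\beta))$ queries.*

With the convention $1/0=\infty$, define

$$\Gamma=\min\{N,\ \varepsilon^{-2},\ (\mu\varepsilon)^{-1}\}.$$

**Theorem 3.** *Consider problem (1) under Assumptions 1–3.*

*(a) An $\varepsilon$-optimal point can be found with $O(\Gamma\varepsilon^{-2}\log^4(1/\varepsilon))$ queries.*

*(b) Every randomized algorithm that returns an $\varepsilon$-optimal point on all such problems makes $\Omega(\Gamma\varepsilon^{-2})$ queries on one of them. This holds with $X$ the unit ball, $M=1$, $F_i=|\cdot|$ and affine $G_{ij}$. It remains true if the algorithm may choose $i$ and one query reveals the entire function $G_{ij}$.*

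**Remark 1.** The bound in (a) does not depend on $M$ or on the number of outer functions. HMEW gives the terms $N$ and $\varepsilon^{-2}$ in $\Gamma$, and the term $(\mu\varepsilon)^{-1}$ is the rate of biased SGD [7]. In fixed dimension, the rates $\varepsilon^{-4}$ and $\varepsilon^{-3}$ of [7] both improve to $\tilde O(\varepsilon^{-2})$. Part (b) shows that strong convexity gives no further improvement there.

### 4.3 Deeper Composition Problems

Fix $K\ge2$, and let $i_1,\dots,i_K$ be a process that can be sampled conditionally on any history, as in [10]. Define

$$
V_K=G,\qquad Q_k(x)=\mathbb E[V_{k+1}(x)\mid i_1,\dots,i_k],\qquad V_k=F_k\circ Q_k,\qquad f=Q_0 .
$$

Here $G:\mathbb R^N\to\mathbb R^{M_K}$ depends on the full history. For $1\le k<K$, the map $F_k:\mathbb R^{M_{k+1}}\to\mathbb R^{M_k}$ depends on $i_1,\dots,i_k$, and $M_1=1$.

**Assumption 4 (Nested convex layers).** All $F_k$ and $G$ are $1$-Lipschitz, and $\|V_k\|\le2$ on $X$ for $k\ge2$. There are convex cones $\Lambda_k\subset\mathbb R^{M_k}$, with $\Lambda_1=\mathbb R_+$, such that:

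- for $k<K$ and $\lambda\in\Lambda_k$, the function $\langle\lambda,F_k\rangle$ is convex with subgradients in $\Lambda_{k+1}$;
- for $\lambda\in\Lambda_K$, the function $\langle\lambda,G\rangle$ is convex.

A query now returns a value of one layer or a subgradient of one of these scalar functions. For $K=2$, Assumption 4 amounts to Assumptions 1 and 2.

**Theorem 4.** *Under Assumptions 3 and 4, a projected stochastic subgradient method finds an $\varepsilon$-optimal point of $f+h$ with*

$$
O_K\big(\varepsilon^{-2}\min\{\varepsilon^{-2},(\mu\varepsilon)^{-1}\}\log^{2K-4}(1/\varepsilon)\big)
$$

*queries. The lower bound $\Omega(\Gamma\varepsilon^{-2})$ holds for every $K\ge2$.*

The dimension-free complexity of the convex problem is therefore $\tilde\Theta(\varepsilon^{-4})$ at every fixed depth. The bound for nested sample averages is $\tilde O(\varepsilon^{-2K})$ samples [10].

## 5 Applications

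We describe nonsmooth versions of the two applications in [1]. In each, bounded data and a rescaling give Assumptions 1–3. We report no numerical experiments.

### 5.1 Application to Portfolio Management

Let $i$ be a market scenario at the risk horizon, and let $r_{ij}$ be asset returns simulated from that scenario. Minimizing the expected shortfall at tail probability $\alpha$, with a sparsity penalty, is the problem

$$
\min_{(u,\theta)\in X}\ \theta+\frac1\alpha\,\mathbb E_i\big[-\mathbb E_{j|i}\langle r_{ij},u\rangle-\theta\big]_++\lambda\|u\|_1 .
$$

For a fixed number of assets and fixed $\alpha$ and $\lambda$, Theorem 3 gives $\tilde O(\varepsilon^{-2})$ simulations. The loss distribution may have an atom at its optimal quantile.

### 5.2 Application to Reinforcement Learning

With features $\varphi(s)\in\mathbb R^N$, discount $\gamma$ and a simulator of transitions, policy evaluation under the absolute Bellman residual is

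$$
\min_{x\in X}\ \mathbb E_s\Big|\mathbb E_{s'|s}\big[r(s,s')+\langle\gamma\varphi(s')-\varphi(s),x\rangle\big]\Big|+h(x).
$$

For rewards and feature norms bounded by constants, Theorem 3 gives $\tilde O(N\varepsilon^{-2})$ simulated transitions on any state space.

## 6 Conclusion

We showed that convexity can replace smoothness in multilevel variance reduction. This determines, up to logarithms, the cost of convex stochastic optimization with inexact subgradients. It also determines the query complexity of convex and strongly convex two-level composition problems.

Our constants are large, and the implementation relies on log-concave sampling, so a practical version remains to be found. For three or more levels, our query bound is tight only when $N$ is at least of order $\min\{\varepsilon^{-2},(\mu\varepsilon)^{-1}\}$. We do not know whether $\tilde O(N\varepsilon^{-2})$ queries suffice at those depths.

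## Appendix A: General Problem with Inexact Subgradients

The auxiliary Lemmas 4–6 are in Appendix C.

**Proof of Lemma 1.** Put $u=y-x$ and $d=\phi_i(y)-\phi_i(x)$, and define

$$\nu=\sum_{l=0}^L\big[\langle g_l,u\rangle-d-\delta_l\big]_+ .$$

Then $\langle g_l,u\rangle\le d+\delta_l+\nu$ for every $l$. By (2), $\mathbb E\nu\le(L+1)\beta$.

If $\tau=\infty$, the corrections telescope:

$$\sum_lD_l(y)=\langle g_L,u\rangle\le d+\delta_L+\nu .$$

If $\tau\le L$, the coefficient of the hinge in (4) is less than $1$, and $2\delta_\tau=\delta_{\tau-1}$. Hence

$$
\begin{aligned}
\sum_lD_l(y)&\le\langle g_{\tau-1},u\rangle+\big[\langle g_\tau-g_{\tau-1},u\rangle\big]_+-\delta_{\tau-1}\\
&=\max\{\langle g_{\tau-1},u\rangle,\langle g_\tau,u\rangle\}-\delta_{\tau-1}\\
&\le d+\nu .
\end{aligned}
$$

In both cases the sum is at most $d+\delta_L+\nu$. Taking expectations proves the lemma. ∎

**Proof of Lemma 2.** Let $\bar y$ and $\Sigma$ be the mean and covariance of $p$.

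*Level $l=0$.* Put $\psi(w)=\ln\mathbb E_pe^{-wD_0}$. Then $\psi''(w)$ is the variance of $\langle g_0,Y\rangle$ under a linear tilt of $p$. Lemma 4(b) applies to every such tilt, so $\psi''\le4/N=s_0^2$. Also $\psi(0)=0$, and

$$|\psi'(0)|=|\langle g_0,\bar y-x\rangle|\le\rho\|g_0\|_\Sigma\le\rho s_0 .$$

Thus $\psi(w)\le\rho ws_0+w^2s_0^2/2$, which is enough.

*Levels $l\ge1$.* The claim is trivial if $D_l\equiv0$. Otherwise put $v=\Delta_l$ if $l<\tau$, and $v=32\delta_l\Delta_l/\|\Delta_l\|_S$ if $l=\tau$. Let $\sigma=\|v\|_\Sigma$. Admissibility gives

$$
\|v\|_S\le\sigma\le2\|v\|_S\le64\delta_l,\qquad \langle v,Y-x\rangle=\sigma(Z+b),\qquad |b|\le\rho,
$$

where $Z=\langle v,Y-\bar y\rangle/\sigma$ is log-concave with mean $0$ and variance $1$.

If $l<\tau$, then $\mathbb E_pD_l=\sigma b\ge-64\rho\delta_l$.

If $l=\tau$, then $\sigma\ge32\delta_l$. Lemma 4(a) and $\rho\le1/16$ give

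$$
\mathbb E_pD_l=\sigma\,\mathbb E[Z+b]_+-2\delta_l\ge32\delta_l\Big(\frac18-\frac1{16}\Big)-2\delta_l=0 .
$$

By (3), both cases therefore satisfy

$$
\mathbb E_pD_l\ge-64\rho s_l,\qquad |D_l(Y)|\le64s_l(|Z|+1).
$$

Now use $\ln z\le z-1$ and $e^{-a}\le1-a+\frac12a^2e^{|a|}$. Since $64ws_l\le1/2$,

$$
\ln\mathbb E_pe^{-wD_l}\le64\rho ws_l+2^{11}w^2s_l^2\,\mathbb E\big[(|Z|+1)^2e^{(|Z|+1)/2}\big].
$$

The last expectation is at most $2^7$ by Lemma 4(a). ∎

**Proof of Theorem 1.** All losses are convex, so each $p_t$ has the form required in Lemma 2. Let $\mathbb E_t$ denote expectation conditional on everything up to and including the choice of $(x_t,S_t)$.

*Step 1: one iteration.* For the analysis, generate the whole sequence $g_0,\dots,g_L$ independently of the level. Lemma 1 then gives, for each fixed $y\in X$,

$$
\mathbb E_t\,\ell_t(y)=\mathbb E_t\sum_{l=0}^LD_l(y)\le H(y)-H(x_t)+\varepsilon/4.\tag{5}
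$$

Put $w_l=\eta/\pi_l$. For $1\le l\le L$, (3) gives

$$
w_ls_l\le\frac{8\eta2^l}{3\sqrt N}\le\frac83\,2^{-23}\,2^L\varepsilon\sqrt N<\frac1{128}.
$$

So Lemma 2 applies at every level. We have $\sum_ls_l\le4$ and $s_l^2/\pi_l\le16/(3N)$. Averaging over the level yields

$$
\mathbb E_t\ln\mathbb E_{p_t}e^{-\eta\ell_t}\le256\rho\eta+2^{18}\eta^2\,\frac{16(L+1)}{3N}\le\eta\Big(\frac\varepsilon8+\frac\varepsilon4\Big).\tag{6}
$$

*Step 2: the comparator.* Let $a=\varepsilon/32$, and let $q$ be the uniform density on $(1-a)x^*+aX$. On this set, $H\le H(x^*)+\varepsilon/8$. Since $p_1\ge e^{-N/2}/\operatorname{vol}(X)$ on $X$,

$$
\operatorname{KL}(q\,\|\,p_1)\le N\ln(1/a)+N/2\le N\ln(64/\varepsilon).
$$

*Step 3: summation.* The normalizing constants telescope, and Jensen's inequality gives

$$
\sum_{t=1}^T\ln\mathbb E_{p_t}e^{-\eta\ell_t}=\ln\mathbb E_{p_1}e^{-\eta\sum_t\ell_t}\ge-\eta\sum_{t=1}^T\mathbb E_q\ell_t-\operatorname{KL}(q\,\|\,p_1).
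$$

Take expectations. The density $q$ is deterministic and the losses are bounded, so (5) may be integrated against $q$. Using (6) on the left side, we obtain

$$
\frac1T\sum_{t=1}^T\mathbb EH(x_t)-H(x^*)\le\frac\varepsilon8+\frac\varepsilon4+\frac{3\varepsilon}8+\frac{N\ln(64/\varepsilon)}{\eta T}\le\varepsilon .
$$

By convexity, $\hat x$ is $\varepsilon$-optimal.

*Step 4: counting calls.* An iteration makes a call of accuracy $\delta_l$ with probability $\sum_{k\ge l}\pi_k\le4^{-l}$. Moreover,

$$4^{-l}=\delta_l^2/\delta_0^2\le\min\{1,N\delta_l^2\}.$$

Summing the geometric series over the levels with $\delta_l<\delta$ gives at most $\frac43T\min\{1,N\delta^2\}$ calls in expectation. ∎

**Proof of Proposition 1.** Each $D_l$ is $4$-Lipschitz. Thus $-\ln p_t$ is, up to an additive constant, an explicit convex function on $X$ with Lipschitz constant at most $N+4\eta T/\pi_L$. This constant is polynomial in $N$ and $1/\varepsilon$, so Lemma 4(c) provides a sampler.

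Suppose first that $Y_1,\dots,Y_n$ are exact independent samples from $p_t$. Let $x_t$ be their mean, and let $S_t$ be half their empirical covariance. Admissibility is affine invariant, so we may check it in coordinates where $p_t$ has mean $0$ and covariance $I$. By the tail bound in Lemma 4(a),

$$
\mathbb E\|x_t\|^2=\frac Nn,\qquad \mathbb E\Big\|\frac1n\sum_kY_kY_k^T-I\Big\|_F^2\le\frac{\mathbb E\|Y_1\|^4}{n}=O\Big(\frac{N^2}{n}\Big).
$$

The pair is admissible if the first norm is at most $\rho$ and the second is at most $1/4$. By Markov's inequality, a polynomial $n$ makes the failure probability at most $\varepsilon/(8T)$. Drawing each sample within total variation distance $\varepsilon/(8nT)$ raises this to at most $\varepsilon/(4T)$.

Couple the implementation with an ideal run that substitutes the exact moments whenever the computed pair is not admissible. Theorem 1 applies to the ideal run. The two runs differ with probability at most $\varepsilon/4$, and $H$ varies by at most $4$ on $X$. The expected error therefore increases by at most $\varepsilon$. The call counts depend only on the sampled levels. ∎

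**Proof of Theorem 2.** Put

$$n=\min\{N,\lfloor\delta^{-2}\rfloor\},\qquad r=\delta/2,\qquad \theta=16\varepsilon/\delta\le1/2 .$$

Fix $b\in\{\pm1\}^n$. An index is a pair $(k,\sigma)$, where $k$ is uniform on $\{1,\dots,n\}$ and $\sigma\in\{\pm1\}$ has conditional mean $\theta b_k$. Define

$$\phi_{k,\sigma}(x)=|x_k-r\sigma|.$$

A call with accuracy parameter below $\delta$ returns an exact subgradient. Any other call returns a fixed choice of subgradient of $x\mapsto|x_k|$. This function is uniformly within $r$ of $\phi_{k,\sigma}$, so the answer is a $\delta$-subgradient, and it does not depend on $\sigma$.

The algorithm can therefore be simulated in the coin model of Lemma 5. The sign of an index is tossed only at the first call on that index with accuracy parameter below $\delta$.

The function $z\mapsto\mathbb E[\,|z-r\sigma|\mid k]$ has minimum $(1-\theta)r$ at $z=rb_k$, and it is at least $r$ when $b_kz\le0$. The point $rb$, padded with zeros, lies in $X$. Hence

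$$
H(x)-H(x^*)\ge\frac{\theta r}{n}\,\#\{k:b_kx_k\le0\}.
$$

Suppose the expected number of calls with accuracy parameter below $\delta$ is at most $n/(8\theta^2)$ for every $b$. Apply Lemma 5 to the signs of the output. For some $b$, the expected error is at least $\theta r/4=2\varepsilon$, a contradiction. Finally,

$$
\frac{n}{8\theta^2}=\frac{n\delta^2}{2^{11}\varepsilon^2}\ge\frac{\min\{1,N\delta^2\}}{2^{12}\varepsilon^2}.\qquad∎
$$

**Proof of Corollary 1.** Put $R(\delta)=c(\delta)\min\{1,N\delta^2\}$. By Theorem 1, HMEW costs at most $T\sum_{l=0}^LR(\delta_l)$, where each $\delta_l\in[\varepsilon/8,2]$. For $\delta\in[\varepsilon/8,\varepsilon]$ we have $R(\delta)\le A^3R(\varepsilon)$, and for $\delta\ge1$ we have $R(\delta)\le R(1)$. This gives the upper bound.

Theorem 2 gives the lower bound $2^{-12}\varepsilon^{-2}R(\delta)$ for each $\delta\in[32\varepsilon,1]$. For $\delta\in[\varepsilon,32\varepsilon]$, use $R(\delta)\le A^5R(32\varepsilon)$.

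For $c(\delta)=\delta^{-\gamma}$, the supremum is attained at $\delta=\max\{\varepsilon,N^{-1/2}\}$ when $\gamma\le2$, and at $\delta=\varepsilon$ when $\gamma\ge2$. ∎

## Appendix B: Composition Problems

**Proof of Lemma 3.** Let $\tilde G$ be $G_i$ or a finite average of maps $G_{ij}$. For $\lambda\in\partial F_i(\tilde G(x))$,

$$
F_i(\tilde G(y))\ge F_i(\tilde G(x))+\langle\lambda,\tilde G(y)-\tilde G(x)\rangle.\tag{7}
$$

The right side is convex in $y$ by Assumption 1, and equality holds at $y=x$. Thus $F_i\circ\tilde G$ is a supremum of convex functions, and so it is convex. The Lipschitz bound follows from Assumptions 2 and 3.

To answer a call, draw $m=\lceil128\delta^{-2}\ln(8/\beta)\rceil$ inner indices, and let $\hat G$ be the average of their maps. Take $\lambda\in\partial F_i(\hat G(x))$. Let $g$ be the average of the $m$ subgradients of $\langle\lambda,G_{ij}\rangle$ at $x$, plus the subgradient of $h$ at $x$. This uses $2m+1$ queries, and $\|g\|\le2$.

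By (7), $g$ is a subgradient of $F_i\circ\hat G+h$. Therefore

$$
\langle g,y-x\rangle\le\phi_i(y)-\phi_i(x)+W,\qquad W=\|\hat G(x)-G_i(x)\|+\|\hat G(y)-G_i(y)\| .
$$

We have $0\le W\le8$ and $\mathbb EW\le4/\sqrt m\le\delta/2$. Changing one inner sample changes $W$ by at most $8/m$. The bounded differences inequality gives $\Pr(W>\delta)\le e^{-m\delta^2/128}$. Hence

$$\mathbb E[W-\delta]_+\le8e^{-m\delta^2/128}\le\beta.\qquad∎$$

**Proof of Theorem 3.** (a) Combine Theorem 1 with Lemma 3, taking $\beta=\varepsilon/(8(L+1))$. The expected number of queries is

$$
\sum_{l=0}^LT4^{-l}\cdot O\big(\delta_l^{-2}\ln(8/\beta)\big)=O\big(T(L+1)\,\delta_0^{-2}\ln(8/\beta)\big).
$$

Since $\delta_0^{-2}\le\min\{N,64\varepsilon^{-2}\}$, this is $O(\varepsilon^{-2}\min\{N,\varepsilon^{-2}\}\log^4(1/\varepsilon))$. If $(\mu\varepsilon)^{-1}$ is the smallest term in $\Gamma$, use the upper bound of Theorem 4 with $K=2$, which is proved independently below.

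(b) Put $\theta=16\varepsilon$ and

$$n=\big\lfloor\min\{N,\ \theta^{-2},\ (64\mu\varepsilon)^{-1}\}\big\rfloor .$$

Then $n\ge1$ and $n=\Omega(\Gamma)$. Fix $b\in\{\pm1\}^n$. Let $i$ be uniform on $\{1,\dots,n\}$, and let the inner sample be a sign $\sigma$ with conditional mean $\theta b_i$. Take

$$F_i=|\cdot|,\qquad G_{i\sigma}(x)=x_i-\sigma,\qquad h(x)=\tfrac\mu2\|x\|^2 .$$

Assumptions 1–3 hold on the unit ball, and

$$H(x)=\frac1n\sum_{i=1}^n|x_i-\theta b_i|+\frac\mu2\|x\|^2 .$$

The point $\theta b$, padded with zeros, is feasible. Hence $H(x^*)\le\mu n\theta^2/2\le2\varepsilon$. On the other hand,

$$H(x)\ge\frac\theta n\,\#\{i:b_ix_i\le0\}.$$

Each query reveals at most one new coin toss. Suppose the expected number of tosses is at most $n/(8\theta^2)$ for every $b$. By Lemma 5, for some $b$ the expected error is at least $\theta/4-2\varepsilon=2\varepsilon$, a contradiction. So some instance requires more than $n/(2^{11}\varepsilon^2)$ distinct inner samples. ∎

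**Proof of Theorem 4.** *The estimator.* Fix $x$, and put $\delta=\varepsilon/(4K)$ and $\lambda_1=1$. Draw $i_1$. For $k=1,\dots,K-1$, do the following:

1. Use Lemma 6 to compute an estimate $\hat z_k$ of $Q_k(x)$ with root mean squared error at most $\delta$.
2. Take a subgradient $\lambda_{k+1}$ of $\langle\lambda_k,F_k\rangle$ at $\hat z_k$.
3. Draw a fresh $i_{k+1}$ conditionally on $i_1,\dots,i_k$.

By induction, $\lambda_k\in\Lambda_k$ and $\|\lambda_k\|\le1$. Let $g$ be a subgradient of $\langle\lambda_K,G\rangle$ at $x$, plus the subgradient of $h$ at $x$. Then $\|g\|\le2$.

For each $y\in X$, the subgradient inequality at $\hat z_k$ and the Lipschitz bound give

$$
\langle\lambda_k,V_k(y)-V_k(x)\rangle\ge\langle\lambda_{k+1},Q_k(y)-Q_k(x)\rangle-2\|\hat z_k-Q_k(x)\| .
$$

The index $i_{k+1}$ is drawn after $\lambda_{k+1}$ is fixed. So the first term on the right has the same expectation as $\langle\lambda_{k+1},V_{k+1}(y)-V_{k+1}(x)\rangle$. Chaining these inequalities and using the strong convexity of $h$, we get

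$$
H(x)-H(y)\le\langle\mathbb Eg,x-y\rangle-\frac\mu2\|x-y\|^2+\frac\varepsilon2.\tag{8}
$$

*The iteration.* Let $x_{t+1}$ be the projection of $x_t-\eta_tg_t$ onto $X$, with a fresh estimate $g_t$ at each step. Put $R_t=\mathbb E\|x_t-x^*\|^2$. The projection inequality and (8) give

$$
\mathbb EH(x_t)-H(x^*)\le\frac{R_t-R_{t+1}}{2\eta_t}-\frac\mu2R_t+2\eta_t+\frac\varepsilon2 .
$$

With $\eta_t=T^{-1/2}$, the uniform average of the iterates has error at most $4/\sqrt T+\varepsilon/2$.

For $\mu>0$, take $\eta_t=2/(\mu(t+1))$ and multiply the inequality by $t$, as in [26]. The distance terms telescope. The average with weights proportional to $t$ has error at most $8/(\mu(T+1))+\varepsilon/2$.

Thus $O(\min\{\varepsilon^{-2},(\mu\varepsilon)^{-1}\})$ steps suffice. By Lemma 6, each step uses $O_K(\varepsilon^{-2}\log^{2K-4}(1/\varepsilon))$ queries.

*The lower bound.* Insert $K-2$ identity layers with deterministic indices between the two levels of the instance in Theorem 3(b). Assumption 4 holds with $\Lambda_k=\mathbb R$ for $k\ge2$. The objective and the information revealed by the queries are unchanged. ∎

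## Appendix C: Other Lemmas

**Lemma 4 (Known facts on log-concave laws).**

*(a) Linear images of log-concave laws are log-concave. If $Z$ is real and log-concave with mean $0$ and variance $1$, then its density is at most $1$, and $\Pr(|Z|>t)\le e^{1-t}$ [20, Section 5]. Consequently,*

$$\mathbb E[Z]_+\ge\frac18,\qquad \mathbb E\big[(|Z|+1)^2e^{(|Z|+1)/2}\big]\le2^7 .$$

*(b) A density proportional to $e^{-N\|y\|^2/2-\Psi(y)}$ on a convex body, with $\Psi$ convex, has covariance at most $I/N$ [21].*

*(c) Let $X$ be as in Proposition 1, and let $\Psi$ be convex and $B$-Lipschitz on $X$. One can draw a point of $X$ whose law is within total variation distance $\zeta$ of the density proportional to $e^{-\Psi}$. The number of operations, membership tests and evaluations of $\Psi$ is polynomial in $N$, $B$, $1/r_0$ and $1/\zeta$ [20].*

*Proof of the consequences in (a).* The density bound gives $\Pr(|Z|>t)\ge1-2t$, so $\mathbb E|Z|\ge1/4$. Since $Z$ is centered, $\mathbb E[Z]_+=\frac12\mathbb E|Z|\ge1/8$.

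By the tail bound, $|Z|$ is stochastically dominated by $1$ plus a standard exponential variable. The second expectation is therefore at most

$$e\int_0^\infty(2+t)^2e^{-t/2}\,dt=40e<2^7 .\qquad∎$$

**Lemma 5 (Assouad's argument with adaptive sampling).** *Let $0<\theta\le1/2$ and $b\in\{\pm1\}^n$. Coin $k$ produces independent signs with mean $\theta b_k$. Suppose a randomized procedure chooses coins adaptively, makes at most $n/(8\theta^2)$ tosses in expectation for every $b$, and outputs $\hat b\in\{\pm1\}^n$. Then for some $b$, the expected fraction of wrong coordinates is at least $1/4$.*

*Proof.* Let $m_k$ be the number of tosses of coin $k$, and let $b^k$ be $b$ with coordinate $k$ reversed. The divergence between the two laws of one toss is $\theta\ln\frac{1+\theta}{1-\theta}\le4\theta^2$.

By the chain rule for a stopped adaptive experiment [22, Lemma 1], the divergence between the laws of $\hat b_k$ under $b$ and $b^k$ is at most $4\theta^2\mathbb E_bm_k$. Pinsker's inequality gives

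$$
\Pr\nolimits_b(\hat b_k\ne b_k)+\Pr\nolimits_{b^k}(\hat b_k=b_k)\ge1-\sqrt{2\theta^2\,\mathbb E_bm_k}.
$$

Average over $k$ and uniform $b$. By concavity of the square root, the average of the right side is at least $1/2$. The average of the left side is twice the mean fraction of wrong coordinates. ∎

The last lemma is a version of the recursive multilevel value estimators of [10, 23]. We prove it in the form used above.

**Lemma 6.** *Suppose Assumption 4 holds. Fix $1\le k<K$, a history $i_1,\dots,i_k$, a point $x\in X$ and $0<\delta\le1$. Then $Q_k(x)$ can be estimated with root mean squared error at most $\delta$ using $O_K(\delta^{-2}\log^{2(K-1-k)}(4/\delta))$ queries.*

*Proof.* For $k=K-1$, average $\lceil4\delta^{-2}\rceil$ values of $G(x)$.

Now assume the claim for $k+1$, and put $a_l=2^{1-l}$. Given $i_{k+1}$ and $l\ge1$, apply $F_{k+1}$ to an estimate of $Q_{k+1}(x)$ with root mean squared error at most $a_l$. This gives an estimate $\hat V^l$ of $V_{k+1}(x)$ with the same error bound. The estimate $\hat V^0=0$ has error at most $a_0=2$. Hence

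$$\mathbb E\|\hat V^l-\hat V^{l-1}\|^2\le9a_l^2 .$$

Let $J$ be the least integer with $2a_J^2\le\delta^2$. For each $1\le l\le J$, average $n_l=9J4^{J-l}$ independent copies of $\hat V^l-\hat V^{l-1}$, each with its own index $i_{k+1}$. Add the $J$ averages.

The bias has norm at most $a_J$, and the variance is at most $\sum_l9a_l^2/n_l=a_J^2$. So the mean squared error is at most $\delta^2$. The number of queries is

$$
\sum_{l=1}^Jn_l\cdot O_K\big(4^lJ^{2(K-2-k)}\big)=O_K\big(4^JJ^{2(K-1-k)}\big),
$$

which is the stated bound. ∎
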